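# Regression with arbitrary design at and below the Sobolev embedding threshold

Claude

*Autonomous unpublished manuscript*

For bounded data in dimension $d$ and an arbitrary design, Kohler, Krzyżak and Schäfer (2002) estimated regression functions with square-integrable derivatives of order $p>d/2$ at the rate $n^{-2p/(2p+d)}$, up to a logarithmic factor. We determine what happens without the condition $p>d/2$. If $2p\le d$, no rate is possible, even for continuous regression functions. Under an additional Hölder condition of order $\gamma<p$, the minimax rate over all designs is $(\log n/n)^{1/2}$ for $2p=d$ and $n^{-2\gamma/(4\gamma+d-2p)}$ for $2p<d$. These are special cases of a formula giving the order of the minimax $L_2$ risk for every integer $p<d$, every rearrangement-invariant norm on the derivatives and a general modulus of smoothness. Without a modulus there is a dichotomy for $p<d$: the rate is exactly $n^{-2p/(2p+d)}$ if the norm dominates that of the Lorentz space $L^{d/p,1}$, and otherwise the minimax risk does not tend to zero. A single estimate, defined by structural risk minimization, attains all these rates.

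*Keywords:* arbitrary design; covering numbers; lower bounds; rate of convergence; Sobolev embedding; structural risk minimization

## 1. Introduction

Suppose that we observe $n$ independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random vector $(X,Y)$ with values in $[0,1]^d\times[-L,L]$. We judge an estimate $\hat m_n$ of $m(x)=\mathbf E\{Y\mid X=x\}$ by its risk
$$
R(\hat m_n,P)=\mathbf E\int|\hat m_n(x)-m(x)|^2P_X(dx),
$$
where $P$ is the law of $(X,Y)$. The design distribution $P_X$ is unknown and unrestricted.

For regular designs and smoothness $p$, the optimal rate is $n^{-2p/(2p+d)}$ (Stone 1982). Kohler, Krzyżak and Schäfer (2002) showed that adaptive smoothing splines come within a factor $(\log n)^2$ of this rate for every design, if the derivatives of $m$ of order $p$ are square-integrable and $2p>d$. The last condition excludes one derivative in the plane, and two derivatives as soon as $d\ge4$. It is not needed for regular designs. We ask how far it can be relaxed for arbitrary ones.

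There are two natural ways to relax it. The first is to change the integrability of the derivatives. For $p<d$, the condition $2p>d$ says that $L_2$ is contained in the Lorentz space $L^{d/p,1}$. We show that, for any rearrangement-invariant space in place of $L_2$, this inclusion is necessary for any rate and sufficient for Stone's rate, with no logarithmic loss. The positive statement includes $L^{d/p,1}$ itself, where the class of regression functions is not totally bounded in the supremum norm.

The second way is to keep $L_2$ and add a weak continuity condition. Then new rates appear. In particular, for $2p=d$ and Hölder smoothness of order less than $p$, Stone's rate is again attainable up to a logarithmic factor, but no estimate can remove this factor.

### 1.1. Discussion of related results

Rates for Sobolev classes under arbitrary design are usually derived from approximation in the supremum norm. For derivatives in $L_q$ this requires $pq>d$; see Birman and Solomjak (1967) for the entropy bounds and Györfi *et al.* (2002) for the statistical theory. The adaptive online results of Liautaud *et al.* (2025) for Besov classes impose the same strict inequality. Below the threshold, Fischer and Steinwart (2020) and Green *et al.* (2021) obtain rates under conditions on a design density. Binev *et al.* (2007) study dyadic piecewise polynomials for general designs, with logarithmic factors and with approximation classes that depend on the design. Rakhlin *et al.* (2017) convert bounds on empirical covering numbers into rates. We know of no earlier source for the sharp design-free bounds obtained here.

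The role of $L^{d/p,1}$ in embeddings into $L_\infty$ is classical (Stein 1981; Cianchi and Pick 1998; Kerman and Pick 2006). The negative half of our dichotomy is therefore to be expected. The main points are the positive half and the matching bounds under a modulus.

Our lower bounds combine Assouad's method with multiscale bumps of the kind used to test Sobolev embeddings. The passage to a single distribution follows Antos *et al.* (2000). For the upper bounds we apply structural risk minimization to classes defined by an $\ell_1$ constraint, as Krzyżak and Linder (1998) did for radial basis function networks, and we use the error decomposition of Kohler *et al.* (2002). The covering bound uses the convex hull theorem of Ball and Pajor (1990). Related entropy problems for sums along trees are treated by Lifshits and Linde (2011).

### 1.2. Notation

We write $Q_0=[0,1]^d$, $|A|$ for Lebesgue measure, $I_A$ for an indicator and $T_Lz=\max\{-L,\min\{z,L\}\}$. The dyadic cubes of side $2^{-j}$ form a partition $\mathcal Q_j$ of $Q_0$; they are half-open except at the upper faces of $Q_0$. The side length of $Q$ is $\ell(Q)$. The space of polynomials of total degree less than $d$ is $\Pi$. The number of closed $L_2(\mu)$ balls of radius $\epsilon$ needed to cover $\mathcal F$ is $\mathcal N(\epsilon,\mathcal F,\mu)$. Constants $c,C>0$ may change from line to line, and never depend on $n$ or on the design.

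For weak derivatives and for differences $\Delta_yf=f(\cdot+y)-f$, put
$$
|\nabla^pf|^2=\sum_{|\alpha|=p}\frac{p!}{\alpha!}|\partial^\alpha f|^2,\qquad
\omega_r(f,t)=\sup\{|\Delta_y^rf(x)|:\ \|y\|_\infty\le t,\ x,x+ry\in Q_0\}.
$$

The decreasing rearrangement of $|g|$ is $g^*$. Throughout, $E$ is a rearrangement-invariant Banach function space on $(0,1)$, such as a Lebesgue, Lorentz or Orlicz space. For $g$ on $Q_0$ we set $\|g\|_E=\|g^*\|_E$. Such a norm is monotone and countably subadditive, satisfies $L_\infty\subset E\subset L_1$, and does not increase when a function is replaced by its means over a finite partition (Bennett and Sharpley 1988, Chapters 1 and 2). The norm of $L^{d/p,1}$ is $\int_0^1g^*(t)t^{p/d-1}dt$.

### 1.3. Outline of the paper

Section 2 introduces the estimate. Section 3 contains the lower and upper bounds and some examples, and Section 4 contains the proofs.

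## 2. Definition of the estimate

For $V\ge0$, let $\mathcal F_V$ consist of all finite sums over dyadic cubes
$$
f=\sum_QP_QI_Q,\qquad P_Q\in\Pi,\qquad\sum_Q\sup_Q|P_Q|\le V .
$$
The cubes may be nested and arbitrarily small, and a small cube costs no more than a large one. Nevertheless, these classes have small covering numbers for every design.

**Lemma 1.** *There is a constant $c_1$, depending only on $d$, such that for every probability measure $\mu$ on $Q_0$ and all $V,\epsilon>0$,*
$$
\log\mathcal N(\epsilon,\mathcal F_V,\mu)\le c_1V/\epsilon .
$$

Let $\tilde m_{n,V}$ be a measurably chosen minimizer of $n^{-1}\sum_i|f(X_i)-Y_i|^2$ over $\mathcal F_V$. The minimum exists, because cubes finer than the first partition separating the distinct design points are not needed. Lemma 1 leads to the penalty
$$
pen_n(V)=c_0L^2\Big(\frac V{Ln}\Big)^{2/3},\qquad V\in\mathcal V_n=\{2^lL:\ l=0,1,\dots,\lceil\log_2n\rceil\},
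$$
where $c_0$ is a sufficiently large constant depending only on $d$. Let $V^*\in\mathcal V_n$ minimize
$$
\frac1n\sum_{i=1}^n|T_L\tilde m_{n,V}(X_i)-Y_i|^2+pen_n(V),
$$
and set $m_n=T_L\tilde m_{n,V^*}$. Apart from the data, this estimate uses only $d$ and $L$.

## 3. Main results

For every distribution on $Q_0\times[-L,L]$, the estimate satisfies
$$
R(m_n,P)\le2\min_{V\in\mathcal V_n}\Big\{\inf_{f\in\mathcal F_V}\int|f-m|^2dP_X+pen_n(V)\Big\}+\frac{CL^2}n. \tag{1}
$$
We show that (1) yields the minimax rate over each of the following classes.

Let $p$ be an integer with $1\le p<d$; this includes all cases with $2p\le d$. Let $\mathcal P(p,E)$ be the set of distributions on $Q_0\times[-L,L]$ whose regression function has a continuous version $m:Q_0\to[-L,L]$ with $\||\nabla^pm|\|_E\le1$. Other radii are absorbed into the norm.

A *modulus of order* $r\in\{1,\dots,p\}$ is a non-decreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(t)/t^r$ is non-increasing. Such a function is continuous. Let $\mathcal P(p,E,\omega)$ be the subclass of $\mathcal P(p,E)$ in which $m$ also satisfies $\omega_r(m,t)\le\omega(t)$ for $0<t\le1$. The choice $\omega(t)=Ht^\gamma$, $r=\lceil\gamma\rceil$, is a Hölder condition of order $\gamma$.

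The space $E$ enters the rates through
$$
\Phi(s)=\sup_{\|g\|_E\le1}\int_0^1g^*(t)(t+s)^{p/d-1}dt,\qquad0\le s\le1 .
$$
This function is positive, non-increasing and finite for $s>0$, and $\Phi(s)\uparrow\Phi(0)$ as $s\downarrow0$. Moreover, $\Phi(0)<\infty$ if and only if $E\subset L^{d/p,1}$.

We say that $\mathcal P$ *has minimax rate $\rho_n$, attained by $m_n$*, if for all sufficiently large $n$
$$
c\rho_n\le\inf_{\hat m_n}\sup_{P\in\mathcal P}R(\hat m_n,P)\le\sup_{P\in\mathcal P}R(m_n,P)\le C\rho_n .
$$
Here the infimum is over all estimates, and the constants depend on the class.

**Theorem 1.** *Let $1\le p<d$, and let $\omega$ be a modulus of order $r\le p$. Then $\mathcal P(p,E,\omega)$ has minimax rate*
$$
\rho_n=\inf_{0<h\le u\le1}\Big\{u^{2p}\,\Phi\big((h/u)^d\big)^2+\omega(h)^2+\frac1{nu^d}\Big\}, \tag{2}
$$
*attained by $m_n$.*

**Theorem 2.** *Let $1\le p<d$. Then $\mathcal P(p,E)$ has minimax rate*
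$$
\rho_n=\begin{cases}n^{-2p/(2p+d)}&\text{if }E\subset L^{d/p,1},\\ 1&\text{otherwise,}\end{cases}
$$
*attained by $m_n$.*

The theorem of Kohler *et al.* (2002) is stated for each fixed distribution. Our rates cannot be improved in that sense either.

**Theorem 3.** *Let $\mathcal P$ and $\rho_n$ be as in Theorem 1 or Theorem 2. For every sequence of estimates $\hat m_n$ and every positive sequence $\eta_n\to0$, there is a $P\in\mathcal P$ such that $P_X$ has a Lebesgue density and*
$$
\limsup_{n\to\infty}\frac{R(\hat m_n,P)}{\eta_n\rho_n}=\infty .
$$

**Corollary 1.** *Let $1\le p<d$, $1\le q<\infty$ and $\omega(t)=Ht^\gamma$, where $H>0$ and $0<\gamma<p$. Then $\mathcal P(p,L_q,\omega)$ has minimax rate*
$$
\begin{cases}
n^{-2p/(2p+d)}&\text{if }pq>d,\\[2pt]
\big((\log n)^{q-1}/n\big)^{2p/(2p+d)}&\text{if }pq=d,\\[2pt]
n^{-2\gamma/((q+2)\gamma+d-pq)}&\text{if }pq<d,
\end{cases}
$$
*attained by $m_n$.*

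**Remark 1.** Take $E=L_2$. By Theorem 3, for $2p\le d$ no estimate satisfies Theorem 1(b) of Kohler *et al.* (2002), even if the rate there is replaced by an arbitrary null sequence. Corollary 1 with $q=2$ gives the two rates stated in the abstract. The functions in our lower bounds extend by zero outside $Q_0$, so the derivatives may equally be integrated over $\mathbb R^d$.

**Remark 2.** Formula (2) contains two lengths. In the lower bound, the design consists of clusters of diameter of order $h$ whose spacing is of order $u$. The factor $\Phi((h/u)^d)$ measures how much higher a bump can be made when it needs to be high only on its cluster.

**Remark 3.** Let $d=2$, $p=1$ and $E=L_2$. Balancing the terms of (2), as in the proof of Corollary 1, gives the following rates.

| $\omega(t)$ | Minimax rate |
|---|---|
| $t$ | $n^{-1/2}$ |
| $t\log(e/t)$ | $(\log\log n/n)^{1/2}$ |
| $t^\gamma$, $0<\gamma<1$ | $(\log n/n)^{1/2}$ |
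| $1/\log(e/t)$ | $n^{-2/5}$ |

**Remark 4.** Let $\mathcal M$ be the set of continuous $m:Q_0\to[-L,L]$ with $\||\nabla^pm|\|_{L^{d/p,1}}\le1$, where $p<d$. Lemma 1 and Lemma 4 below, with $u$ of order $\epsilon^{1/p}$ and $h$ small, give
$$
\sup_\mu\log\mathcal N(\epsilon,\mathcal M,\mu)\le C\epsilon^{-d/p},\qquad0<\epsilon\le1 .
$$
On the other hand, the seminorm of a smooth bump is unchanged by dilation. Hence $\mathcal M$ contains arbitrarily narrow bumps of some fixed height $\delta\in(0,L]$, and is not totally bounded in the supremum norm.

**Remark 5.** Smoothing splines chosen from a fixed grid cannot replace $m_n$ in Theorem 2. Let $f$ minimize $n^{-1}\sum_i|f(X_i)-Y_i|^2+\lambda\int|\nabla^kf|^2$. Suppose that $(k,\lambda)$ is selected by any rule from a finite set depending only on $n$, with $2k>d$ and $\lambda>0$. We claim that, for every $n$, the maximal risk of $T_Lf$ over $\mathcal P(p,L^{d/p,1})$ is at least $\delta^2/256$, with $\delta$ as in Remark 4.

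Let $K$ be the largest order in the set, and $x_0$ the centre of $Q_0$. Put mass $1/2$ at $x_0$ and mass $1/(4K)$ at each $x_i=x_0+\tau B^{-i}e_1$, $1\le i\le2K$. Choose $m\in\mathcal M$ with $m(x_0)=\delta$ and $m(x_i)=0$ for $i\ge1$, and let $Y=m(X)$.

For any $K$ of the nodes $t_i=B^{-i}$, the Lagrange weights at zero are $\prod_{l\ne i}t_l/(t_l-t_i)$. As $B\to\infty$, the weight of the smallest node tends to one and the others tend to zero. Fix $B$ so that their absolute values always sum to at most $2$. Comparison with the zero function gives $\int|\nabla^kf|^2\le L^2/\lambda$. By Sobolev's inequality, $f$ is therefore within $C_k\tau^{k-d/2}L\lambda^{-1/2}$ of a polynomial $S$ of degree less than $K$ at all the points $x_i$. Choose $\tau$ so that this bound is at most $\delta/20$ throughout the grid.

If the $L_2$ error of $T_Lf$ were less than $\delta^2/256$, we would have $f(x_0)>0.9\delta$, and $|f(x_i)|<\delta/8$ for at least $K$ indices $i\ge1$. The first inequality gives $S(x_0)>0.85\delta$. The second gives $|S(x_0)|\le2(\delta/8+\delta/20)=0.35\delta$, a contradiction.

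## 4. Proofs

We use two known results from empirical process theory.

**Lemma 2** (Ball and Pajor 1990; van der Vaart and Wellner 1996, Theorem 2.6.9). *Let $\mu$ be a probability measure and $\mathcal A$ a class of measurable functions bounded by one. If $\mathcal N(\epsilon,\mathcal A,\mu)\le C\epsilon^{-2}$ for $0<\epsilon<1$, then $\log\mathcal N(\epsilon,\operatorname{conv}\mathcal A,\mu)\le C'/\epsilon$ for all $\epsilon>0$, where $C'$ depends only on $C$.*

**Lemma 3** (special case of Kohler 2000, Theorem 2; see also Györfi *et al.* 2002, Theorem 19.3). *There is an absolute constant $A\ge1$ with the following property. Let $Z,Z_1,\dots,Z_n$ be independent and identically distributed. Let $\mathcal G$ be a pointwise measurable class of functions with $|g|\le4$ and $\mathbf Eg(Z)^2\le16\,\mathbf Eg(Z)$. Suppose that $n\alpha\ge A$ and that*
$$
\sqrt n\,\delta\ge A\int_0^{\sqrt\delta}\sqrt{\log\mathcal N(\epsilon,\mathcal G,\nu)}\,d\epsilon
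$$
*for all $\delta\ge\alpha/8$ and all empirical measures $\nu$ of $n$ points. Then*
$$
\mathbf P\Big\{\exists g\in\mathcal G:\ \mathbf Eg(Z)-\frac2n\sum_{i=1}^ng(Z_i)>\alpha\Big\}\le Ae^{-n\alpha/A}.
$$

**Proof of Lemma 1.** By scaling we may take $V=1$. We construct a class, depending on $\mu$, to which Lemma 2 applies. A finite family of dyadic cubes is a forest under inclusion. Its leaves are disjoint, and they outnumber the vertices having two or more immediate successors.

First consider indicators. Take a finite family of cubes with $\mu(Q\triangle R)>\epsilon^2$ for all distinct members. At most one leaf has mass at most $\epsilon^2/2$, so there are at most $1+2\epsilon^{-2}$ leaves. For the vertices $Q$ with exactly one immediate successor $R$, the sets $Q\setminus R$ are disjoint and have mass greater than $\epsilon^2$. The family thus has at most $2+5\epsilon^{-2}$ members. A maximal such family is a cover, so
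$$
\mathcal N(\epsilon,\{I_Q\}_Q,\mu)\le2+5\epsilon^{-2}. \tag{3}
$$

Next, for each $Q$ fix a child $Q'$ of largest mass, and put $w(Q)=\mu(Q\setminus Q')$. Then
$$
\#\{Q:\ w(Q)>t\}\le2^d/t,\qquad t>0. \tag{4}
$$
Indeed, a cube with $w(Q)>t$ has two children of mass greater than $2^{-d}t$. Take any $b$ such cubes together with two such children of each. The resulting forest has more than $b$ leaves, each of mass greater than $2^{-d}t$. This proves (4).

Set $Q^{(0)}=Q$ and $Q^{(i+1)}=(Q^{(i)})'$, and let $z_Q$ be the point common to the closures of these cubes. For $0<|\alpha|<d$ define
$$
e_{Q,\alpha}(x)=\Big(\frac{x-z_Q}{\ell(Q)}\Big)^\alpha I_Q(x).
$$
This function vanishes at $z_Q$ and is bounded by $2^{-i}$ on $Q^{(i)}$. Hence
$$
\int e_{Q,\alpha}^2\,d\mu\le\sum_{i\ge0}4^{-i}w(Q^{(i)}).
$$
If the integral exceeds $\epsilon^2$, then $w(Q^{(i)})>2^{i-1}\epsilon^2$ for some $i$. The pair $(i,Q^{(i)})$ determines $Q$. By (4), for each $\alpha$ this happens for at most $\sum_i2^{d+1-i}\epsilon^{-2}=2^{d+2}\epsilon^{-2}$ cubes. All other $e_{Q,\alpha}$ lie within $\epsilon$ of zero. Together with (3), this shows that
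$$
\mathcal A=\{0\}\cup\{\pm I_Q\}_Q\cup\{\pm e_{Q,\alpha}\}_{Q,\alpha}
$$
satisfies the hypothesis of Lemma 2, with a constant depending only on $d$.

Finally, expand $P_Q\in\Pi$ in powers of $(x-z_Q)/\ell(Q)$. By scaling and equivalence of norms on $\Pi$, the absolute values of the coefficients sum to at most $C\sup_Q|P_Q|$, uniformly in the position of $z_Q$. Thus $\mathcal F_1\subset C\operatorname{conv}\mathcal A$, and Lemma 2 completes the proof. $\square$

From now on, $\kappa=p/d\in(0,1)$. The next two lemmas show that the same quantity $u^p\Phi(s)$ governs both approximation and the height of admissible bumps.

**Lemma 4.** *Let $m$ be continuous on $Q_0$ with $\||\nabla^pm|\|_E\le1$. Let $1\le r\le p$, $0<h\le u\le1$ and $s=(h/u)^d$. Then there is an $f\in\mathcal F_V$ with*
$$
V\le C\big(\|m\|_\infty+u^{p-d}\Phi(s)\big),\qquad
\sup_{Q_0}|m-f|\le C\big(u^p\Phi(s)+\omega_r(m,h)\big),
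$$
*where $C$ depends only on $d$.*

**Proof.** Put $g=|\nabla^pm|$. Let $\pi_Q$ be the orthogonal projection onto $\Pi$ in $L_2(Q,dx)$. It satisfies $\sup_Q|\pi_Qv|\le C|Q|^{-1}\int_Q|v|$. Since $\Pi$ contains all polynomials of degree less than $p$, the Poincaré inequality and Whitney's inequality (Brudnyi 1970) give
$$
\inf_{S\in\Pi}\int_Q|m-S|\le C\ell(Q)^p\int_Qg,\qquad
\inf_{S\in\Pi}\sup_Q|m-S|\le C\omega_r(m,\ell(Q)). \tag{5}
$$

Let $J\ge0$ be the least integer with $2^{-J}\le h$, and put $\bar m=\sum_{Q\in\mathcal Q_J}(\pi_Qm)I_Q$. By the second inequality in (5), $\sup|m-\bar m|\le C\omega_r(m,h)$. Telescoping gives
$$
\bar m=\pi_{Q_0}m+\sum_RD_R,\qquad D_R=\sum_{Q\text{ child of }R}(\pi_Qm-\pi_Rm)I_Q .
$$
Here and below, $R$ ranges over $\mathcal Q_0\cup\dots\cup\mathcal Q_{J-1}$, so $|R|>h^d$. Subtracting a member of $\Pi$ from $m$ does not change $D_R$. The first inequality in (5) therefore yields
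$$
D_R\in\mathcal F_{Cb_R},\qquad|D_R|\le Cb_RI_R,\qquad\text{where } b_R=|R|^{\kappa-1}\int_Rg .
$$

Let $A_t=\{g>t\}$ and $a(t)=|A_t|$. Split
$$
b_R=\int_0^\infty|R|^{\kappa-1}|R\cap A_t|\,dt=b_R'+b_R'',
$$
where $b_R'$ is the integral over those $t$ with $a(t)u^d\le|R|$. Define
$$
G=\int_0^\infty a(t)(a(t)+s)^{\kappa-1}dt .
$$
By Fubini's theorem,
$$
G\le\int_0^\infty\!\!\int_0^{a(t)}(\tau+s)^{\kappa-1}d\tau\,dt=\int_0^1g^*(\tau)(\tau+s)^{\kappa-1}d\tau\le\Phi(s).
$$

In the following two sums, $v$ runs over the numbers $2^{-jd}$. The cubes of one generation partition $Q_0$, and $\kappa<1$. Hence
$$
\sum_Rb_R'\le\int_0^\infty a(t)\sum_{v\ge u^d\max\{a(t),s\}}v^{\kappa-1}\,dt\le Cu^{p-d}G .
$$
Each point $x$ lies in one cube per generation, and $\kappa>0$. Hence
$$
\sum_{R\ni x}b_R''\le\int_0^\infty\sum_{h^d<v<a(t)u^d}v^\kappa\,dt
\le Cu^p\int_0^\infty a(t)^\kappa I_{\{a(t)>s\}}\,dt\le Cu^pG .
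$$
The function $f=\pi_{Q_0}m+\sum_R(b_R'/b_R)D_R$, with $0/0=0$, now has both required properties. $\square$

**Lemma 5.** *Let $0<h\le u\le1$ and $s=(h/u)^d$. There are $N\ge u^{-d}$ smooth functions $\theta_i:\mathbb R^d\to[0,1]$ with disjoint supports in the interior of $Q_0$, and cubes $B_i$ of positive volume on which $\theta_i=1$, with the following property. For all signs $\sigma_i\in\{-1,1\}$, the function $F=\sum_i\sigma_i\theta_i$ satisfies*
$$
\||\nabla^pF|\|_E\le\frac{c_2}{u^p\Phi(s)},\qquad
|\Delta_y^rF(x)|\le c_2\min\Big\{1,\frac{\|y\|_\infty^r}{h^r}\Big\} \tag{6}
$$
*for all $x,y\in\mathbb R^d$ and $1\le r\le p$. The constant $c_2$ depends only on $d$.*

**Proof.** Define $J\ge0$ by $2^{-J-1}<h/u\le2^{-J}$. Put $W_j=(2^{-(j+1)d},2^{-jd}]$ for $j<J$, and $W_J=(0,2^{-Jd}]$. Choose $g=g^*$ with $\|g\|_E\le1$ and $\int_0^1g(t)(t+s)^{\kappa-1}dt\ge\Phi(s)/2$. Let $g_j$ be the mean of $g$ over $W_j$. Then $\bar g=\sum_jg_jI_{W_j}$ has norm at most one. On $W_j$ we have $t+s\ge2^{-(j+1)d}$, also when $j=J$. Consequently,
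$$
\Phi(s)\le2^{d+1}\sum_{j=0}^J2^{-jp}g_j. \tag{7}
$$

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that is supported in $(-\frac12,\frac12)^d$ and equals one on $[-\frac14,\frac14]^d$. Let $M=\lceil1/u\rceil$ and $N=M^d$, and set
$$
\psi(x)=M^{-p}\sum_{j=0}^J2^{-jp}g_j\,\varphi(2^jMx).
$$
Then $0\le\psi\le\psi(0)$, and $\psi$ is constant near the origin. By (7) and $M\le2/u$, we have $\psi(0)\ge cu^p\Phi(s)$. Divide $Q_0$ into $N$ congruent cubes with centres $x_i$, and put $\theta_i=\psi(\cdot-x_i)/\psi(0)$.

The derivatives of positive order of the $j$th term of $\psi$ vanish outside the shell
$$
\{x:\ 2^{-j-2}<M\|x\|_\infty<2^{-j-1}\}.
$$
These shells are disjoint. The $j$th has volume at most $|W_j|/N$, and $|\nabla^p\psi|\le Cg_j$ on it. Comparing distribution functions gives $|\nabla^pF|^*\le C\bar g^*/\psi(0)$, which proves the first bound in (6).

Finally, $|F|\le1$, and the derivatives of $F$ of order $r$ are bounded by $C(2^JM)^r\le C(2/h)^r$. This proves the second bound. $\square$

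The last lemma is a form of Assouad's argument.

**Lemma 6.** *Let $P_X$ be concentrated on countably many disjoint sets $B_i$, with masses $\mu_i$. Given $X\in B_i$, let $Y\in\{-L,L\}$ have mean $\sigma_i\delta_i$, where $0<\delta_i\le L$. Draw the signs $\sigma_i$ independently and uniformly before drawing the sample. If $n\mu_i\delta_i^2\le L^2/2$ for some $i$, then every estimate satisfies*
$$
\mathbf E\int_{B_i}\min\{|\hat m_n-m|^2,\delta_i^2\}\,dP_X\ge\frac{\mu_i\delta_i^2}{16},
$$
*where the expectation includes the signs.*

**Proof.** Condition on all signs except $\sigma_i$. The two possible laws of one observation have Hellinger affinity
$$
1-\mu_i+\mu_i\sqrt{1-\delta_i^2/L^2}\ge1-\mu_i\delta_i^2/L^2 .
$$
The affinity of the two sample laws is therefore at least $1/2$. By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. Their average is thus at least $1/16$. For fixed $x\in B_i$, use the sign of $\hat m_n(x)$ as a test, counting zero as positive. Whenever this test errs, $|\hat m_n(x)-m(x)|\ge\delta_i$. Integration over $B_i$ gives the claim. $\square$

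**Proof of (1) and of Theorems 1–3.** There are five steps.

*Step 1: the oracle inequality.* By scaling let $L=1$, and take a version of $m$ bounded by one. Write
$$
g_f(x,y)=|f(x)-y|^2-|m(x)-y|^2,\qquad P_ng=\frac1n\sum_{i=1}^ng(X_i,Y_i),
$$
and let $\mathcal G_V=\{g_{T_1f}:f\in\mathcal F_V\}$, regarded as a class on $Q_0\times[-1,1]$. We have $\mathbf Eg_f(X,Y)=\int|f-m|^2dP_X$. If $f$ and $f'$ are bounded by one, then $|g_f|\le4$ and $|g_f-g_{f'}|\le4|f-f'|$. Taking $f'=m$ gives $\mathbf Eg_f^2\le16\,\mathbf Eg_f$. Polynomials with rational coefficients show that $\mathcal G_V$ is pointwise measurable.

By Lemma 1, $\log\mathcal N(\epsilon,\mathcal G_V,\nu)\le4c_1V/\epsilon$. The integral in Lemma 3 is thus at most $4\sqrt{c_1V}\,\delta^{1/4}$. So Lemma 3 applies to every $\alpha\ge pen_n(V)$, provided that $c_0\ge\max\{A,8(16A^2c_1)^{2/3}\}$.

Decompose
$$
\int|m_n-m|^2dP_X=S_1+S_2,\qquad S_2=2\{P_ng_{m_n}+pen_n(V^*)\}.
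$$
Since $n\,pen_n(2^l)\ge A2^{2l/3}$, we obtain for $t>0$
$$
\mathbf P\{S_1>t\}\le\sum_{V\in\mathcal V_n}A\exp\Big(-\frac{n(t+2pen_n(V))}A\Big)\le Ce^{-nt/A}.
$$
Hence $\mathbf ES_1\le C/n$. Truncation does not increase the empirical squared error, so $S_2\le2\{P_ng_f+pen_n(V)\}$ for each fixed $V\in\mathcal V_n$ and $f\in\mathcal F_V$. Taking expectations proves (1).

*Step 2: the upper bounds.* From here on, constants may depend on the class. For every real $V\ge L$ and $f\in\mathcal F_V$,
$$
R(m_n,P)\le2\sup_{Q_0}|f-m|^2+C(V/n)^{2/3}.
$$
For $V\le Ln$ this follows from (1) by rounding $V$ up to the grid. For $V>Ln$ it holds because the risk is at most $4L^2$. Insert the function from Lemma 4. Young's inequality gives
$$
\Big(\frac{u^{p-d}\Phi(s)}n\Big)^{2/3}=\big(u^{2p}\Phi(s)^2\big)^{1/3}\Big(\frac1{nu^d}\Big)^{2/3}\le u^{2p}\Phi(s)^2+\frac1{nu^d}.
$$
Therefore, for all $0<h\le u\le1$ and $s=(h/u)^d$,
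$$
R(m_n,P)\le C\Big\{u^{2p}\Phi(s)^2+\omega_r(m,h)^2+\frac1{nu^d}+n^{-2/3}\Big\}. \tag{8}
$$
Since $\Phi\ge\Phi(1)>0$ and $p<d$, the quantity (2) satisfies
$$
\rho_n\ge cn^{-2p/(2p+d)}\ge cn^{-2/3}. \tag{9}
$$
This proves the upper bound in Theorem 1.

If $\Phi(0)<\infty$, take $u=n^{-1/(2p+d)}$ in (8) and let $h\to0$. As $m$ is uniformly continuous, this gives the upper bound in the first case of Theorem 2. In the second case the bound $4L^2$ suffices.

*Step 3: choice of the two lengths.* For all large $n$ we find $0<h\le u\le1$ such that
$$
u^p\Phi\big((h/u)^d\big)\ge c\sqrt{\rho_n},\qquad\frac1{nu^d}\ge c\rho_n,\qquad\omega(h)\ge c\sqrt{\rho_n}. \tag{10}
$$
The last condition is omitted for Theorem 2.

For Theorem 2, take $h=u=n^{-1/(2p+d)}$ if $\Phi(0)<\infty$. If $\Phi(0)=\infty$, take $u=n^{-1/d}$ and then $h$ sufficiently small.

For Theorem 1, define $u$ by $1/(nu^d)=\rho_n/4$. By (9), $u\le1$ for large $n$. Let $h$ be the largest number in $(0,u]$ with $\omega(h)^2\le\rho_n/4$. Definition (2) forces $u^{2p}\Phi((h/u)^d)^2\ge\rho_n/2$. If $h<u$, continuity gives $\omega(h)^2=\rho_n/4$. If $h=u$, then
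$$
\omega(h)\ge\omega(1)u^r\ge\omega(1)u^p\ge\frac{\omega(1)}{\Phi(1)}\sqrt{\rho_n/2}.
$$
Thus (10) holds in both cases.

*Step 4: the minimax lower bounds.* Apply Lemma 5 with these lengths, and put
$$
m_{n,\sigma}=\delta_n\sum_{i=1}^N\sigma_i\theta_i,\qquad\delta_n=c_3\sqrt{\rho_n}.
$$
The sequence $\rho_n$ is bounded. By (6) and (10), we can choose $c_3>0$, independent of $n$, so that
$$
\delta_n\le L,\qquad\frac{n\delta_n^2}N\le\frac{L^2}2,\qquad\||\nabla^pm_{n,\sigma}|\|_E\le1 .
$$
For Theorem 1 we also require $c_2\delta_n\le\omega(h)$. The monotonicity properties of $\omega$ then give
$$
c_2\delta_n\min\{1,(t/h)^r\}\le\omega(t),\qquad0<t\le1, \tag{11}
$$
and so $\omega_r(m_{n,\sigma},t)\le\omega(t)$.

Let $P_X$ put mass $1/N$ uniformly on each $B_i$, and let $Y\in\{-L,L\}$ have regression function $m_{n,\sigma}$. All these distributions belong to the class. Summing the bound of Lemma 6 over $i$ shows that every estimate has average risk at least $\delta_n^2/16$. This completes the proof of Theorems 1 and 2.

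*Step 5: a single distribution.* For $l\ge1$ put $\epsilon_l=2^{-l(p+1)}$. Choose an increasing sequence $n_l$ to which Step 4 applies and for which $\eta_{n_l}\le2^{-l}\epsilon_l^2/l$. The cubes $U_l=[2^{-l},2^{1-l}]^d$ have disjoint interiors, and $\tau_l(x)=2^lx-(1,\dots,1)$ maps $U_l$ onto $Q_0$.

Transfer the design of Step 4 for sample size $n_l$ to $U_l$, and give it total mass $2^{-l}$. The sum of these measures is a probability measure $P_X$ with a density. Using a separate vector of signs $\sigma^{(l)}$ for each $l$, put
$$
m=\sum_{l\ge1}\epsilon_l\,m_{n_l,\sigma^{(l)}}\circ\tau_l ,
$$
and let $Y\in\{-L,L\}$ have regression function $m$.

The terms have disjoint supports and the series converges uniformly, so $m$ is continuous and $|m|\le L$. Composition with $\tau_l$ multiplies derivatives of order $p$ by $2^{lp}$ and shrinks their level sets. The $l$th term therefore has seminorm at most $2^{-l}$. The differentiated series converges in $E\subset L_1$, and $\||\nabla^pm|\|_E\le1$. In the setting of Theorem 1, (6) and (11) bound the modulus of the $l$th term by $\epsilon_l2^{lr}\omega(t)\le2^{-l}\omega(t)$. Hence the distribution belongs to $\mathcal P$ for every choice of signs $\sigma$.

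Let $\mathbf E_\sigma$ denote expectation over the sample for given signs, and define
$$
Z_l(\sigma)=\frac{2^l}{\epsilon_l^2\delta_{n_l}^2}\,\mathbf E_\sigma\int_{U_l}\min\{|\hat m_{n_l}-m|^2,\epsilon_l^2\delta_{n_l}^2\}\,dP_X\in[0,1].
$$
The masses and heights in $U_l$ are smaller than in Step 4. Lemma 6 therefore shows that $Z_l$ has mean at least $1/16$ under independent uniform signs. By Fatou's lemma applied to $1-Z_l$, some $\sigma$ satisfies $\limsup_lZ_l(\sigma)\ge1/16$. For the corresponding distribution,
$$
\frac{R(\hat m_{n_l},P)}{\eta_{n_l}\rho_{n_l}}\ge c_3^2\,l\,Z_l(\sigma),
$$
which is unbounded. This proves Theorem 3. $\square$

**Proof of Corollary 1.** For any admissible pair $(u,h)$, the infimum (2) is at least the smallest of the three terms at $(u,h)$. To see this, consider another pair $(u',h')$. Its third term is no smaller if $u'\le u$, its second is no smaller if $h'\ge h$, and its first is no smaller in the remaining case. It therefore suffices to find a pair at which all three terms have the same order.

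For $E=L_q$, $\Phi(s)$ is the norm of $t\mapsto(t+s)^{\kappa-1}$ in $L_{q'}(0,1)$, where $1/q+1/q'=1$. If $pq>d$, this is bounded, and (2) has the order $n^{-2p/(2p+d)}$. Otherwise,
$$
\Phi(s)\asymp(\log(e/s))^{1-1/q}\quad(pq=d),\qquad\Phi(s)\asymp s^{p/d-1/q}\quad(pq<d).
$$
Put $h=\delta^{1/\gamma}$ and $u=(n\delta^2)^{-1/d}$, so that the second and third terms of (2) have the order $\delta^2$.

If $pq=d$, choose $\delta^{q+2}=(\log n)^{q-1}/n$. Then $u^p=\delta(\log n)^{-(1-1/q)}$. Since $\gamma<p$, we have $h\le u\le1$ for large $n$, and $\log(u/h)\asymp\log n$. Hence $u^p\Phi((h/u)^d)\asymp\delta$.

If $pq<d$, choose $\delta^{q+2+(d-pq)/\gamma}=1/n$. Then $u^d=\delta^{q+(d-pq)/\gamma}$, and $\gamma<p$ again gives $h\le u\le1$. Moreover, $u^p\Phi((h/u)^d)\asymp u^{d/q}h^{p-d/q}=\delta$.

In both cases $\rho_n\asymp\delta^2$, which is the stated rate. $\square$
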